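# Learning Optimal Task-aware Local Privacy Mechanisms in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-aware local differential privacy (LDP) asks for the $\epsilon$-LDP release of a user's data from which a given task output can be recovered most accurately. For multi-dimensional outputs, existing methods optimize within a restricted architecture, train without a guarantee, or solve an exponentially large program. We solve the problem for mean-squared error, with an arbitrary nonlinear task and against all mechanisms. From $O((1+\epsilon)e^\epsilon/\eta^4)$ samples, our algorithm learns an $\epsilon$-LDP mechanism whose expected loss is at most $1+\eta$ times the optimum. The only assumption is that the task output has finite variance. The sample size does not depend on the dimension, and the number of operations is linear in it. The factor $e^\epsilon$ is necessary, and for a fixed budget the running time $2^{O(1/\eta)}$ is optimal under Gap-ETH. We also give a water-filling formula that determines the optimal loss of every task, distribution and budget up to universal constants.

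## 1. Introduction

A user who releases data under LDP usually does so for a purpose that is known in advance. Cheng, Tang and Chinchali (2022) proposed designing the release for that purpose. In their framework, data from volunteers is used to train an encoder and a decoder, with Laplace noise in between, so that the task output survives as well as possible. They found the best linear design for a linear task when the convex hull of the whitened data is a ball, and they bounded its loss for other domains. For nonlinear tasks they gave a gradient heuristic.

This leaves the underlying question open: how small can the task loss be over all private mechanisms, and can such a mechanism be learned? Their framework is non-convex, fixes the type of noise, and needs a worst-case sensitivity bound. Removing the framework leaves an optimization over all channels on a high-dimensional space.

We show that this unrestricted problem can be solved to any fixed relative accuracy, with a sample size that depends only on the budget and the accuracy.

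**Contributions.** First, we give a learner that is $(1+\eta)$-optimal for every distribution and task of finite variance (Theorem 4.5, the main result). Its output is private on all inputs, including those far from the training data. Second, we prove lower bounds that nearly match its sample size for fixed $\eta$, and match its time exponent up to a constant for fixed $\epsilon$ (Section 4.3). Third, we give a formula for the optimal loss up to universal constants, and an approximation scheme for explicit distributions that covers multiple tasks and approximate LDP (Section 4.1). Proofs appear in the Appendix.

**Related Work.** 1) *Optimal LDP mechanisms.* Kairouz et al. (2016) showed that staircase mechanisms are optimal for a broad class of utilities, using a linear program exponential in the domain size. For a prescribed finite output set, the design problem is a small linear program (Bordenabe et al., 2014). The closest work is on label privacy. Ghazi et al. (2021) solved the case of 0–1 loss. Ghazi et al. (2023) showed that randomized response on bins is optimal for *scalar* labels. Their algorithm uses the order of the line, and their guarantee for an estimated prior is additive and depends on the number of labels. The complexity of optimal channels for hypothesis testing is studied in arXiv:2612.28090. To our knowledge, no earlier result gives a dimension-free multiplicative guarantee for our problem.

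2) *Task-adapted designs.* Mansbridge et al. (2020) learn representations for LDP, and Ha et al. (2026) shape the noise using Jacobians. McKenna et al. (2020), Asi et al. (2022) and Nikolov and Tang (2024) study unbiased estimation of population averages, which is a different objective.

3) *Clustering and online learning.* We borrow several ideas. Replacing a centroid by the average of a few samples is due to Inaba et al. (1994). Our formula adapts the facility-location radii of Mettu and Plaxton (2003) and the cost estimate of Bădoiu et al. (2005). Our update combines second-order multiplicative weights (Cesa-Bianchi et al., 2007) with scale-dependent rates (Bubeck et al., 2019). The hardness proof enforces consistency through a linear subspace, as in Guruswami et al. (2016) and Briët et al. (2017).

## 2. Background and Motivating Example

### 2.1 Background

**$\epsilon$-LDP.** Throughout, $\epsilon>0$ and $K=e^\epsilon$. A randomized map $M$ on a domain $\mathcal X$ is $(\epsilon,\delta)$-LDP if
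$$\Pr[M(x)\in B]\le K\Pr[M(x')\in B]+\delta$$
for all inputs $x,x'$ and events $B$. It is $\epsilon$-LDP if this holds with $\delta=0$.

**Quantized randomized response.** Given a list of $J$ codewords, the user reports the one nearest to her task output with probability $K/(K-1+J)$. She reports each other codeword with probability $1/(K-1+J)$. This is $\epsilon$-LDP.

### 2.2 Motivating Example

Suppose the task output is $0$ for most users and an unknown value $b$ for a fraction $p\le1/2$ of them. Without privacy, a two-point codebook has zero loss. A learner that has never seen $b$ is then worse by an infinite factor, so no sample size gives a relative guarantee for all $p$.

Under $\epsilon$-LDP, the optimal loss has order $b^2\min\{p,e^{-\epsilon}\}$, as Theorem 4.1 shows. A group much rarer than $e^{-\epsilon}$ cannot be served by any private mechanism, so missing it costs little. A more common group appears among $O(e^\epsilon)$ samples. Our main theorem shows that privacy has this effect for every distribution in every dimension.

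## 3. Problem Formulation

Let $X\sim\mu$ be the user's data, $f:\mathcal X\to\mathbb R^m$ a measurable task, and $Y=f(X)$. Assume $V=\mathbb E\|Y-\mathbb EY\|^2<\infty$. A mechanism $M$ returns an estimate of $f(x)$. Define
$$\mathcal L(M;x)=\mathbb E\|M(x)-f(x)\|^2,\qquad \mathcal L(M)=\mathbb E\,\mathcal L(M;X),\qquad \mathcal L^*=\inf_{M\ \epsilon\text{-LDP}}\mathcal L(M).$$

A *learner* receives independent samples from $\mu$, can evaluate $f$, and must always return an $\epsilon$-LDP mechanism on all of $\mathcal X$. As in Cheng et al., the training samples are not protected.

**Benchmarks.** We compete with $\mathcal L^*$ itself. This includes every encoder–noise–decoder design, whatever its latent dimension, network or noise. Our estimates are averages of task values. For a linear task they therefore have the form $f(\hat x)$ used by Cheng et al. For a nonlinear task we do not require that form.

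## 4. Analysis

We first treat a known distribution, then learning from samples, and then lower bounds.

### 4.1 Known Distribution

Let $c(y)=\mathbb E\|y-Y\|^2$. Define the *water level* $\rho(y)$ as the unique solution of
$$c(y)-\rho(y)=(K-1)\,\mathbb E\big(\rho(y)-\|y-Y\|^2\big)_+. \tag{1}$$
It is the smallest conditional loss that the report $y$ can have under any posterior allowed by $\epsilon$-LDP.

**Theorem 4.1** (Water-filling formula). *For every distribution, task and budget,*
$$\tfrac12\,\mathbb E\rho(Y)\ \le\ \mathcal L^*\ \le\ 5\,\mathbb E\rho(Y).$$
*The upper bound is met by quantized randomized response. If task outputs and reports lie in a compact metric space and the loss is the squared distance, the same holds with constants $1/4$ and $17$.*

The square root of a metric is a metric, so the last statement also covers losses such as 0–1 and Hamming loss.

To come closer to the optimum, we allow a user to favor many codewords at once. Averages of a few data points form a sufficient codebook.

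**Proposition 4.2** (Explicit distributions and multiple tasks). *Let $\mathcal X$ be finite, let $\mu$ be given, and let $k\ge1$. Suppose that one $(\epsilon,\delta)$-LDP release allows tasks $f_1,\dots,f_J$ to be estimated with losses at most $L_1,\dots,L_J$. Then a linear program with $\mathrm{poly}(|\mathcal X|^k,J)$ variables and constraints finds an $(\epsilon,\delta)$-LDP release with losses at most $(1+1/k)L_j$ for all $j$.*

This is a polynomial-time approximation scheme with the dimension and budget as part of the input. Euclidean $k$-means has no such scheme unless P = NP (Awasthi et al., 2015). However, the program only says what to do on the listed inputs. A learner must also serve inputs it has never seen.

### 4.2 General Settings

Fix $\eta\in(0,1]$, and set $k=\lceil10/\eta\rceil$ and $n=\lceil32kK\rceil$.

**Codebook.** Draw $S=(x_1,\dots,x_n)$ from $\mu$, and put
$$y_i=f(x_i),\qquad \bar y=\frac1n\sum_iy_i,\qquad s^2=\frac1n\sum_i\|y_i-\bar y\|^2.$$
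The codebook $\mathcal A$ has one entry for each multiset of $k$ indices. We also write $a\in\mathcal A$ for the average of the corresponding $y_i$. Then
$$|\mathcal A|=\binom{n+k-1}{k}\le(100K)^k,\qquad \|a-\bar y\|^2\le ns^2 .$$

**Lemma 4.3** (A sampled codebook suffices). *Let $M$ be $\epsilon$-LDP with countable range. For each $S$ there is an $\epsilon$-LDP mechanism $Q=Q^S$ with values in $\mathcal A$, and output law $Q_x$ on input $x$, such that:*

*(a) $\mathbb E_S\,\mathcal L(Q)\le(1+5/k)\,\mathcal L(M)$;*

*(b) $\frac1n\sum_i\sum_aQ_{x_i}(a)\|a-\bar y\|^2\le s^2$ for every $S$;*

*(c) $\mathbb E_S\,\frac1n\sum_i\mathcal L(Q;x_i)\le2\,\mathcal L(M)$.*

**Levels.** Suppose $s>0$. The level of $a$ is the least integer $j\ge0$ with $\|a-\bar y\|^2\le2^jks^2$, and its scale is $\sigma_a=2^jks^2$. Let $\mathcal A_j$ be the set of entries of level $j$. The set $\mathcal A_0$ is nonempty, and every nonempty level has $2^j\le n$.

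Call a weight vector $w\ge0$ on $\mathcal A$ *feasible* if
$$1/K\le w(\mathcal A_0)\le2,\qquad w(\mathcal A_j)\le2^{-j}\quad(j\ge1). \tag{2}$$
Its total weight $|w|$ is then at most $3$.

**The mechanism $M_w$.** On input $x$, let $\ell_a=\|f(x)-a\|^2$. Let $\tau$ be the smallest of the numbers $\ell_a$ such that
$$|w|+(K-1)\,w\{a:\ell_a\le\tau\}\ge1 .$$
By (2), $\tau$ exists and $\tau\le\max_{b\in\mathcal A_0}\ell_b$.

- If $|w|\le1$, put $P_x(a)=Kw_a$ when $\ell_a<\tau$, and $P_x(a)=w_a$ when $\ell_a>\tau$. On entries with $\ell_a=\tau$, multiply $w_a$ by a common factor in $[1,K]$ that makes the total equal to $1$.
- If $|w|>1$, put $P_x=w$. In this case $\tau=\min_a\ell_a$.

The mechanism reports $a$ with probability proportional to $P_x(a)$. It is $\epsilon$-LDP: in the first case $w\le P_x\le Kw$ for all $x$, and in the second it ignores $x$.

**Training.** Set
$$\lambda=\frac1{32n},\qquad \Gamma=\ln(2Kn|\mathcal A|),\qquad T=\lceil192k^2n\Gamma\rceil .$$
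Let $\psi(z)=1+z$ for $z\ge0$, and $\psi(z)=1/(1-z)$ for $z\le0$.

> **Algorithm 1** (Task-aware learner)
>
> 1. Draw $S$ and build $\mathcal A$. If $s=0$, return the constant mechanism $\bar y$.
> 2. Set $w^1_a=2^{-j}/(K|\mathcal A_j|)$ for $a\in\mathcal A_j$.
> 3. For $t=1,\dots,T$:
>    - Draw a fresh sample $x'_t$, and compute its $\ell_a$ and $\tau$ under $w^t$.
>    - Put $g_a=\ell_a-\tau-(K-1)(\tau-\ell_a)_+$ and $\tilde w_a=w^t_a\,\psi(-\lambda g_a/\sigma_a)$.
>    - Obtain $w^{t+1}$ by rescaling each level of $\tilde w$ to the nearest total allowed by (2).
> 4. Return $M_{w^t}$ for a uniformly random $t\in\{1,\dots,T\}$.

Progress is measured by the nonnegative quantity
$$D(u,w)=\sum_a\sigma_a\Big(u_a\ln\frac{u_a}{w_a}-u_a+w_a\Big).$$
The next inequality holds for every input sequence, however large its task values are. This is why no tail assumption is needed.

**Lemma 4.4** (Relative regret). *Suppose $s>0$. Let $Q$ be an $\epsilon$-LDP mechanism with values in $\mathcal A$ that satisfies Lemma 4.3(b). Put $u_a=(1+2/k)\inf_xQ_x(a)$. For all $x'_1,\dots,x'_T$,*
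$$\Big(1-\frac1{4k}\Big)\sum_t\mathcal L(M_{w^t};x'_t)\le\Big(1+\frac2k\Big)\Big(1+\frac1{4k}\Big)\sum_t\mathcal L(Q;x'_t)+\frac{D(u,w^1)}{\lambda}.$$

**Theorem 4.5** (Dimension-free learning of the optimal mechanism). *For every $\epsilon>0$, every $\eta\in(0,1]$, and every distribution and task with $V<\infty$, Algorithm 1 returns an $\epsilon$-LDP mechanism $\hat M$ with*
$$\mathbb E\,\mathcal L(\hat M)\le(1+\eta)\,\mathcal L^*.$$
*It uses $O\big((1+\epsilon)e^\epsilon/\eta^4\big)$ samples and evaluates $f$ once on each. Training and each later release take $m\,e^{O((1+\epsilon)/\eta)}$ further arithmetic operations.*

### 4.3 Lower Bounds

**Proposition 4.6** (Samples). *Let $f$ be the identity on $\mathbb R$. If a learner with $N$ samples has expected loss at most $C\mathcal L^*$ on every two-point distribution, then $N+1\ge(e^\epsilon+1)/(eC)$.*

For running time we use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). Consider 3-CNF formulas with $d$ clauses, each on three distinct variables. The hypothesis says that, for some $c_0,\delta_0>0$, no randomized algorithm with time $O(2^{c_0d})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0d$ clauses.

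**Theorem 4.7** (Time). *Assume Gap-ETH, and fix $\epsilon>0$ with $e^\epsilon$ rational. There is $c>0$ such that no algorithm always returns an $\epsilon$-LDP mechanism, has expected loss at most $(1+\eta)\mathcal L^*$, and takes time $2^{c/\eta}\,\mathrm{poly}(\text{input size})$ for training and for each release. This holds even when $f$ is given as a table and $\mu$ is uniform.*

## 5. Evaluation

Our comparison is analytical. Suppose that $Y$ has bounded support and that $\Pr[\|Y-y\|\le r]\asymp r^D$ for small $r$, uniformly over $y$ in the support. For large $K$, equation (1) becomes $K\rho^{1+D/2}\asymp1$. Theorem 4.1 then gives
$$\mathcal L^*\asymp e^{-2\epsilon/(D+2)}\qquad(\epsilon\to\infty).$$
The rate is set by the intrinsic dimension of the task output.

Now let $X$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, with the identity task. This is an instance of the model solved by Cheng et al. By their Proposition 4.6, the best linear Laplace design has loss $8m^3/(\epsilon^2+8m^2)$. The true optimum is $\Theta_m(e^{-2\epsilon/(m+1)})$. For fixed $m$, Algorithm 1 therefore improves on that design by a factor exponential in $\epsilon$.

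**Limitations.** The $(1+\eta)$ guarantee is for squared loss and does not cover cross-entropy. The constants in Algorithm 1 are large, and we have not run experiments. The upper and lower sample bounds differ by a factor $1+\epsilon$ and by the dependence on $\eta$.

## 6. Conclusion and Future Work

For mean-squared task loss, the optimal LDP mechanism can be learned to any relative accuracy from a dimension-free number of samples, assuming only finite variance. Its loss is given up to universal constants by the water levels in (1).

Three questions remain. The first is the exact dependence of the sample size on $\eta$. The second is whether the product $\epsilon/\eta$ in the time exponent is necessary when both parameters vary. The third is how many samples are needed when the training users also require privacy.

## A. Appendix

### A.1 Posteriors

Rounding the output to a fine grid preserves privacy and changes a finite loss arbitrarily little. So the infimum defining $\mathcal L^*$ may be taken over mechanisms with countable range.

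Call a function $h>0$ *admissible* if $\mathbb Eh(X)=1$ and $h(x)\le Kh(x')$ for all $x,x'$. Such a function satisfies $1/K\le h\le K$.

Let $M$ be $\epsilon$-LDP with countable range, and let $Z=M(X)$. For each $z$ of positive probability, the posterior density
$$h_z(x)=\Pr[M(x)=z]/\Pr[Z=z]$$
is admissible. Write $a_z=\mathbb E[h_z(X)Y]$ and $V_z=\mathbb E[h_z(X)\|Y-a_z\|^2]$ for the posterior mean and variance. Then
$$\mathcal L(M)\ge\mathbb EV_Z\ge V/K. \tag{3}$$

### A.2 Proof of Theorem 4.1

The case $V=0$ is trivial, so assume $V>0$. For any real $t$,
$$\min_{1\le w\le K}\mathbb E\big[w(X)(\|y-Y\|^2-t)\big]=c(y)-t-(K-1)\,\mathbb E(t-\|y-Y\|^2)_+ .$$
The right side is continuous and strictly decreasing in $t$. Its zero is therefore
$$\rho(y)=\min_{h\text{ admissible}}\mathbb E\big[h(X)\|y-Y\|^2\big]. \tag{4}$$
In particular $\rho\ge V/K$. By Minkowski's inequality, $r=\sqrt\rho$ and $\sqrt c$ are 1-Lipschitz.

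*Lower bound.* Taking $h=h_z$ in (4) gives $\rho(y)\le\|y-a_z\|^2+V_z$. Hence $\mathbb E[\rho(Y)\mid Z=z]\le2V_z$. Now apply (3).

*Choice of codewords.* Let $y_0=\mathbb EY$. Call $y\in\mathbb R^m$ *eligible* if $c(y)\ge4\rho(y)$. The eligible set is closed. It is also bounded, because $r(y)\ge\|y-y_0\|-\sqrt{KV}$ and $\sqrt{c(y)}\le\|y-y_0\|+\sqrt V$.

Choose centers greedily. Among the eligible $y$ with $\|y-a\|\ge2r(y)$ for all centers $a$ chosen so far, pick one minimizing $r(y)$. The radii are nondecreasing, so distinct centers satisfy
$$\|a-a'\|\ge2\max\{r(a),r(a')\}.$$
The process stops by compactness. The open balls of radius $r(a)$ about the centers are disjoint.

Use quantized randomized response on the centers together with $y_0$, which gives $J$ codewords in all. Let $\Delta(y)$ be the distance from $y$ to the nearest codeword. With sums running over centers, the loss is
$$\frac{V+\sum_ac(a)+(K-1)\mathbb E\Delta(Y)^2}{K-1+J}\le\frac VK+\mathbb E\Big[\frac43\sum_a\big(\rho(a)-\|a-Y\|^2\big)_++\Delta(Y)^2\Big].$$
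Here we used $c(a)\le\frac43(c(a)-\rho(a))$ and (1). Since $V/K\le\rho$, it suffices to bound the bracket at each point $y$ by $4\rho(y)$.

*Points in no ball.* If $y$ is eligible, some center is within $2r(y)$ of it. If not, $\|y-y_0\|^2\le c(y)<4\rho(y)$. In both cases $\Delta(y)^2\le4\rho(y)$.

*Points in a ball.* Suppose $d=\|y-a\|<r(a)$ for a center $a$. We claim that $r(a)\le r(y)+d/2$.

- If $y$ is not eligible, then $2r(a)\le\sqrt{c(a)}\le\sqrt{c(y)}+d<2r(y)+d$.
- If $y$ is eligible, let $a'$ be the first center with $\|y-a'\|<2r(y)$. If $a'=a$, the greedy rule gives $r(a)\le r(y)$. Otherwise $2r(a)\le\|a-a'\|<d+2r(y)$.

The claim implies $d\le2r(y)$. So the bracket is at most
$$\tfrac43\big((r(y)+d/2)^2-d^2\big)+d^2=\tfrac43r(y)^2+\tfrac43r(y)d\le4\rho(y).$$

*Metric spaces.* Take $y_0$ to minimize $c$, and put $V=c(y_0)$. Only one step of the upper bound changes. A non-eligible $y$ now has $\mathrm{dist}(y,y_0)\le\sqrt{c(y)}+\sqrt{c(y_0)}<4r(y)$, which gives the constant $16+1$.

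For the lower bound, round reports to a finite net. By (4),
$$r(y)\le\mathrm{dist}(y,z)+\big(\mathbb E[h_z(X)\,\mathrm{dist}(z,Y)^2]\big)^{1/2}.$$
Squaring and averaging gives $\mathbb E\rho(Y)\le4\mathcal L(M)$. ∎

### A.3 Proof of Proposition 4.2

Given the release $Z$, draw $X_1,\dots,X_k$ independently from the posterior of $X$, and release this tuple instead. This is post-processing, so privacy is preserved. Estimate $f_j(X)$ by $\frac1k\sum_if_j(X_i)$. Given $Z$, the variables $X,X_1,\dots,X_k$ are i.i.d. The loss is thus $1+1/k$ times the expected posterior variance, and so at most $(1+1/k)L_j$.

It remains to search over the probabilities $Q_x(a)$ for $a\in\mathcal X^k$. The loss constraints are linear. The privacy constraints are $\sum_a(Q_x(a)-KQ_{x'}(a))_+\le\delta$, which become linear with slack variables. ∎

### A.4 Proof of Lemma 4.3

On input $x$, the mechanism $Q$ first draws $z=M(x)$. It then draws $k$ indices independently, choosing $i$ with probability proportional to $h_z(x_i)$, and outputs their multiset. For fixed $S$ this is a post-processing of $M$.

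*Parts (b) and (c).* Fix $S$, and let the input be $x_I$ for a uniform index $I$. The $k$ indices are then draws from the posterior of $I$. Each is marginally uniform, so convexity gives (b).

As in A.3, the average loss of $Q$ on $S$ is $1+1/k$ times the expected posterior variance. This is at most $\frac2n\sum_i\mathcal L(M;x_i)$. Taking expectations gives (c).

*Part (a).* Let $X$ be independent of $S$, and let $A$ be the output of $Q$ on $X$. Condition on $Z=z$. The sample $S$ is still i.i.d. from $\mu$, and $A$ is independent of $X$. So the conditional loss is $V_z+\mathbb E\|A-a_z\|^2$.

Put $h_i=h_z(x_i)$, $\xi_i=y_i-a_z$, $H=\sum_ih_i$ and $b=\sup h_z\le K$. Then
$$b/K\le h_i\le b,\qquad \mathbb Eh_i=1,\qquad \mathbb E[h_i\xi_i]=0,\qquad \mathbb E[h_i\|\xi_i\|^2]=V_z .$$

On the event $H\ge n/4$, use
$$\mathbb E\big[\|A-a_z\|^2\mid S\big]\le\frac{\|\sum_ih_i\xi_i\|^2}{H^2}+\frac{\sum_ih_i\|\xi_i\|^2}{kH}.$$
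Since $\mathbb E\|\sum_ih_i\xi_i\|^2\le nKV_z$, this event contributes at most $(16K/n+4/k)V_z$.

On the event $H<n/4$, use convexity and $H\ge nb/K$ to get
$$\mathbb E\big[\|A-a_z\|^2\mid S\big]\le\frac{K}{nb}\sum_ih_i\|\xi_i\|^2 .$$
This event implies $H-h_i<n/4$, which is independent of $x_i$. By the Chernoff bound for variables in $[0,b]$,
$$\Pr[H-h_i<n/4]\le e^{-(n-1)/(8b)}\le16b/n .$$
So this event contributes at most $16KV_z/n$.

Altogether, $\mathbb E\|A-a_z\|^2\le(4/k+32K/n)V_z\le5V_z/k$. Average over $z$ and apply (3). ∎

### A.5 Proof of Lemma 4.4

Put $\beta=1+2/k$, $\kappa=1/(4k)$ and $v_a=\inf_xQ_x(a)$. Then $u=\beta v$, and privacy gives $v\le Q_x\le Kv$ for every $x$.

*Step 1: $u$ is feasible.* Let $\bar Q=\frac1n\sum_iQ_{x_i}$. By Lemma 4.3(b) and Markov's inequality, $\bar Q(\mathcal A_0)\ge1-1/k$, and $\bar Q(\mathcal A_j)\le2^{1-j}/k$ for $j\ge1$. Since $k\ge10$,
$$\frac1K\le\frac{\beta(1-1/k)}K\le u(\mathcal A_0)\le2,\qquad u(\mathcal A_j)\le2^{-j}.$$

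*Step 2: rescaling does not increase $D(u,\cdot)$.* The scale $\sigma_a$ is constant on each level. Suppose that level $j$ is rescaled to total weight $W$. Up to a positive factor and an additive constant, its contribution to $D$ is $W-u(\mathcal A_j)\ln W$. This decreases as $W$ moves toward $u(\mathcal A_j)$, which lies in the allowed interval by Step 1.

*Step 3: a self-bounding inequality.* Fix a round, with weights $w$ and input $x$. We claim that
$$r(\ell_a-\tau)^2\le\frac{8n}k\,\sigma_a(\ell_a+\tau) \tag{5}$$
holds with $r=1$ if $\ell_a\ge\tau$, and with any $r\in[1,K]$ if $\ell_a<\tau$. Note first that $(\ell_a-\tau)^2\le2(\ell_a+\tau)(\sqrt{\ell_a}-\sqrt\tau)^2$.

If $\ell_a\ge\tau$, choose $b\in\mathcal A$ with $\ell_b=\tau$. Then
$$(\sqrt{\ell_a}-\sqrt\tau)^2\le\|a-b\|^2\le4ns^2\le(4n/k)\sigma_a .$$

If $\ell_a<\tau$, choose $b\in\mathcal A_0$ with $\ell_b\ge\tau$. Then
$$(\sqrt\tau-\sqrt{\ell_a})^2\le\|a-b\|^2\le4\sigma_a ,$$
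and $r\le K\le n/k$. This proves (5). Observe also that $8n\lambda/k=\kappa$.

*Step 4: one update.* The function $\psi$ is positive and increasing. For all real $z$,
$$\psi(z)\le1+z+z^2,\qquad \ln\psi(z)\ge z-z^2 .$$
Writing $\psi_a=\psi(-\lambda g_a/\sigma_a)$, we have
$$D(u,\tilde w)-D(u,w)=\sum_a\sigma_aw_a(\psi_a-1)-\sum_a\sigma_au_a\ln\psi_a . \tag{6}$$

Consider the first sum. By construction, $w_ag_a=P_x(a)(\ell_a-\tau)$. Define
$$F=\tau+\sum_aP_x(a)(\ell_a-\tau).$$
If $|w|\le1$, then $F=\mathcal L(M_w;x)$. If $|w|>1$, every $\ell_a-\tau$ is nonnegative, so $F\ge\mathcal L(M_w;x)$. Since $P_x$ has total weight at most $3$, we also have $\sum_aP_x(a)(\ell_a+\tau)\le F+5\tau$. Therefore (5) gives
$$\sum_a\sigma_aw_a(\psi_a-1)\le-\lambda\sum_aw_ag_a+\lambda^2\sum_a\frac{w_ag_a^2}{\sigma_a}\le\lambda\big[\tau-F+\kappa(F+5\tau)\big].$$

For the second sum, omit the entries with $v_a=0$, which also have $Q_x(a)=0$. Put $r_a=Q_x(a)/v_a$ if $\ell_a<\tau$, and $r_a=1$ otherwise. Let $\tilde g_a=r_a(\ell_a-\tau)$. Then
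$$g_a\le\tilde g_a,\qquad v_a\tilde g_a\le Q_x(a)(\ell_a-\tau),\qquad v_ar_a\le Q_x(a).$$
Let $G=\mathcal L(Q;x)$. Monotonicity of $\psi$ lets us replace $g_a$ by $\tilde g_a$, and (5) then gives
$$-\sum_a\sigma_au_a\ln\psi_a\le\lambda\sum_au_a\tilde g_a+\lambda^2\sum_a\frac{u_a\tilde g_a^2}{\sigma_a}\le\lambda\beta\big[G-\tau+\kappa(G+\tau)\big].$$

Substitute both bounds in (6). The coefficient of $\lambda\tau$ is $1-\beta+(5+\beta)\kappa\le-2/k+7/(4k)<0$, so that term can be dropped. With Step 2, we obtain
$$D(u,w^{t+1})-D(u,w^t)\le\lambda\big[\beta(1+\kappa)\mathcal L(Q;x'_t)-(1-\kappa)\mathcal L(M_{w^t};x'_t)\big].$$
Sum over $t$ and use $D\ge0$. ∎

### A.6 Proof of Theorem 4.5

Every $w^t$ is feasible, so $\hat M$ is $\epsilon$-LDP. Fix an $\epsilon$-LDP mechanism $M$ with countable range and finite loss $L$. Take $Q$ from Lemma 4.3.

Suppose first that $s>0$. By the definition of the levels,
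$$\sigma_a\le k\big(s^2+\|a-\bar y\|^2\big)=\frac kn\sum_i\|y_i-a\|^2 .$$
Since $u\le2Q_{x_i}$ for each $i$, it follows that $\sum_a\sigma_au_a\le\frac{2k}n\sum_i\mathcal L(Q;x_i)$.

Next, $u_a\le2$ and $w^1_a\ge1/(Kn|\mathcal A|)$, so $\ln(u_a/w^1_a)\le\Gamma$. There are at most $1+\log_2n\le2\Gamma$ nonempty levels, and each contributes $ks^2/K$ to $\sum_a\sigma_aw^1_a$. Hence
$$D(u,w^1)\le B_S:=2k\Gamma\Big(\frac1n\sum_i\mathcal L(Q;x_i)+\frac{s^2}K\Big).$$

The sample $x'_t$ is independent of $(S,w^t)$. Lemma 4.4 therefore gives
$$\Big(1-\frac1{4k}\Big)\mathbb E[\mathcal L(\hat M)\mid S]\le\Big(1+\frac2k\Big)\Big(1+\frac1{4k}\Big)\mathcal L(Q)+\frac{B_S}{\lambda T}.$$
This also holds when $s=0$, because then $\hat M$ and $Q$ both output $\bar y$.

By (3), $\mathbb Es^2\le V\le KL$. With Lemma 4.3(c), this gives $\mathbb EB_S\le6k\Gamma L$, and so $\mathbb EB_S/(\lambda T)\le L/k$. Lemma 4.3(a) now yields
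$$\mathbb E\,\mathcal L(\hat M)\le\frac{(1+2/k)(1+1/(4k))(1+5/k)+1/k}{1-1/(4k)}\,L\le\Big(1+\frac{10}k\Big)L .$$
The last inequality is equivalent to $57/k+10/k^2\le6$, which holds for $k\ge10$. Taking the infimum over $M$ proves the loss bound.

Finally, $n=O(kK)$ and $\Gamma=O(k(1+\epsilon))$, so $n+T=O(k^4K(1+\epsilon))$. Building the codebook takes $O(km|\mathcal A|)$ operations. Each round or release takes $O(|\mathcal A|(m+\log|\mathcal A|))$ operations. This gives the stated running time.

On rational data, bit lengths stay polynomial in $T|\mathcal A|$ and the input length. Indeed, each weight is a product of at most $T$ short factors and one scalar per level, and each rescaling recomputes that scalar from those products. ∎

### A.7 Proof of Proposition 4.6

Let $Y=b$ with probability $p=1/(N+1)$, and $Y=0$ otherwise. Binary randomized response shows that $\mathcal L^*\le b^2/(K+1)$.

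Let $M_0$ be the mechanism returned on the all-zero sample, averaged over the learner's randomness. It is $\epsilon$-LDP and does not depend on $b$. For each $\gamma>0$,
$$\Pr[M_0(b)>\gamma b]\le K\Pr[M_0(0)>\gamma b]\to0\qquad(b\to\infty).$$
Thus $\mathcal L(M_0;b)\ge(1-o(1))b^2$, and the learner's expected loss is at least $p(1-p)^N(1-o(1))b^2$. It follows that
$$\frac C{K+1}\ge p(1-p)^N\ge\frac1{e(N+1)}.\qquad∎$$

### A.8 Proof of Theorem 4.7

*Construction.* Let $q=1/(K+1)$, and fix a positive integer $R$ such that $qR$ is an integer. Put
$$B=\Big\{-\frac{K-1}{2K},\ \frac{K-1}2\Big\},\qquad \chi=\frac{(K-1)^2}{4K}.$$
A mean-zero random variable with values in $B$ has second moment $\chi$.

Given a formula with $d$ clauses, let $\Sigma_C$ be the set of seven satisfying assignments of a clause $C$. The domain consists of the pairs $(C,\omega)$ with $\omega\in[R]^{\Sigma_C}$, and $\mu$ is uniform.

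Let $\mathcal H\subset L^2(\mu)$ consist of the functions
$$g(C,\omega)=\sum_{\alpha\in\Sigma_C}\phi_{C,\alpha}(\omega_\alpha)$$
that satisfy two conditions:

- Each $\phi_{C,\alpha}$ has mean zero on $[R]$.
- For each variable $i$ and bit $b$, the function $\phi_{i,b}=\sum_{\alpha:\alpha_i=b}\phi_{C,\alpha}$ on $[R]$ is the same for all clauses $C$ containing $i$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Define the task $f(x)\in\mathcal H$ by $\langle f(x),g\rangle=g(x)$ for all $g\in\mathcal H$. Up to a common scale factor, its table is the rational matrix of $\Pi$, which is computable in polynomial time.

We have $\mathbb EY=0$ and $V=\dim\mathcal H\le7Rd$. The posterior mean is $a_z=\Pi(h_z-1)$. So the best decoder of a release $Z$ has loss
$$V-\mathbb E\|\Pi(h_Z-1)\|^2. \tag{7}$$

*Satisfiable formulas.* Let $\alpha(C)$ be the restriction of a satisfying assignment to $C$. Release a set $U\subset[R]$ of size $qR$, with weight $K$ if $\omega_{\alpha(C)}\in U$ and weight $1$ otherwise. The normalizer does not depend on the input, so this is $\epsilon$-LDP.

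Here $h_U-1=\phi(\omega_{\alpha(C)})$, where $\phi$ is a mean-zero, $B$-valued function that does not depend on $C$. Thus $h_U-1\in\mathcal H$, and (7) gives $\mathcal L^*\le V-\chi$.

*Formulas far from satisfiable.* We show that $\mathcal L^*\ge V-\chi+\delta$ for a constant $\delta=\delta(K,\delta_0)>0$. Write an admissible $h$ as $w/t$, with $1\le w\le K$ and $t=\mathbb Ew$. Direct expansion gives
$$\chi-\|\Pi(h-1)\|^2=\|(I-\Pi)(h-1)\|^2+\frac{\mathbb E[(w-1)(K-w)]}{t^2}+K\Big(\frac1t-\frac{K+1}{2K}\Big)^2 .$$

Suppose the left side is at most $\delta$. Then each of the three nonnegative terms is at most $\delta$. Since $\mathrm{dist}(w,\{1,K\})^2\le(w-1)(K-w)$, the function $g=\Pi(h-1)$ satisfies $\mathbb E\,\mathrm{dist}(g,B)^2=O_K(\delta)$. By Markov's inequality, all but a $\delta_0/2$ fraction of the clauses satisfy
$$\mathbb E_\omega\,\mathrm{dist}(g(C,\omega),B)^2=O_K(\delta/\delta_0). \tag{8}$$

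The left side of (8) is a continuous function of the seven summands $\phi_{C,\alpha}$. They range over a fixed finite-dimensional space, and the function tends to infinity with their norm. A sum of independent variables, two of which are nonconstant, takes at least three values. So the function vanishes only when one summand is $B$-valued, with norm $\sqrt\chi$, and the other six are zero.

By compactness, if $\delta$ is a small enough constant, each clause satisfying (8) has an assignment $\alpha(C)$ with
$$\|\phi_{C,\alpha(C)}\|>0.9\sqrt\chi,\qquad \sum_{\alpha\ne\alpha(C)}\|\phi_{C,\alpha}\|<0.1\sqrt\chi .$$
Give each variable $i$ a bit $b$ maximizing $\|\phi_{i,b}\|$. This assignment agrees with $\alpha(C)$ on every such clause. It therefore violates at most $\delta_0d/2$ clauses, which is a contradiction.

Hence $\|\Pi(h-1)\|^2<\chi-\delta$ for every admissible $h$, and (7) gives $\mathcal L^*\ge V-\chi+\delta$.

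*Deciding the formula.* Run the assumed algorithm with $\eta=\delta/(28Rd)$. Its excess loss is nonnegative and has expectation at most $\eta V\le\delta/4$. For a satisfiable formula, the returned mechanism thus has loss at most $V-\chi+\delta/2$ with probability at least $1/2$. In the other case its loss is always at least $V-\chi+\delta$.

Project the outputs onto the ball of radius $\sqrt{|\mathcal X|}$, which contains every $f(x)$. This preserves privacy and does not increase the loss. The loss can then be estimated to within $\delta/8$ from $\mathrm{poly}(d)$ releases. A constant number of repetitions decides the formula in time $2^{28Rcd/\delta}\,\mathrm{poly}(d)$. For small enough $c$, this contradicts Gap-ETH. ∎
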